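# Width Counts Once, Depth and Height Twice: Tight Bounds for Height-Augmented ReLU Networks under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the width $W$, depth $K$ and height $H$ that a ReLU network needs to approximate polynomials with $m$ arbitrary terms. The VC dimension only forces $W^2K^2H^3\gtrsim m$. Assuming the non-uniform Strong Exponential Time Hypothesis (SETH), we prove that the correct condition is $WK^2H^2\gtrsim m$, up to an arbitrarily small power of $m$. The lower bound holds for explicit polynomials of bounded degree, for the uniform and Gaussian measures, in every $L^p$ norm, and for real weights of subexponential magnitude. An unconditional construction matches it. Thus the quadratic gain from width known for smooth functions does not extend to sparse polynomials in high dimension, and there height is worth exactly as much as depth. We also obtain the corresponding sharp approximation inequality for general $L^p$ functions.

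**Keywords:** Deep Neural Network, Approximation Theory, Analytic Functions, $L^p$ Functions, Lower Bounds.

## 1. Introduction

Many approximation theorems for ReLU neural networks are proved in two steps. The target is replaced by an algebraic or trigonometric polynomial, and the polynomial is replaced by a network. The cost of the second step therefore governs much of the theory. It is measured by the width $W$, the depth $K$ and, when links inside a layer are allowed, the height $H$ [2]. The following is known.

- *Smooth functions:* In fixed dimension $d$, smoothness $r$ gives the error $(WK)^{-2r/d}$ up to logarithms, and this is optimal [3, 4, 5]. Width and depth both count twice.
- *Analytic functions:* Li, Fan and Zeng [1] use height to emulate power, Chebyshev and Hermite expansions at exponential rates, with one subnetwork for each term. For classical networks, see [6, 7].
- *$L^p$ functions:* The same paper [1] treats general $L^p$ functions through a trigonometric polynomial, again with width proportional to the number of terms. Sparse Fourier-type expansions are studied in [8, 9].
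- *Lower bounds:* The standard methods count linear pieces [12] or use the VC dimension and entropy [10, 11]. For $d\le WH$, the bound of [10] gives VC dimension $\mathcal O(W^2K^2H^3\log(2WKH))$.

These results leave a wide gap for a polynomial with $m$ terms in arbitrary positions: i) emulation term by term uses about $m$ neurons; ii) the VC dimension would allow width $m^{1/2}$ at small depth; iii) with height, it would allow as few as $m^{1/3}$ neurons. This raises two questions: 1) *which shapes $(W,K,H)$ can approximate every polynomial with $m$ terms?* and 2) *what rate does a general $L^p$ function inherit from its best $m$-term trigonometric approximations?*

Both answers come from an obstruction that parameter counting does not see. A network applies the same weights to every input, so evaluating it on many inputs amounts to multiplying matrices. With fast rectangular matrix multiplication, the cost per input is nearly proportional to the number of neurons, $WKH$, however many links there are. Each neuron needs about $KH$ bits of precision. A network with small $WK^2H^2$ is therefore a fast algorithm, and for suitable polynomials it would beat exhaustive search for satisfiability.

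Table 1 compares the bounds. The contributions are as follows.

- **A tight lower bound beyond the VC dimension.** Under non-uniform SETH, explicit polynomials with $m$ terms require $WK^2H^2\gtrsim m$, even for approximation in measure (Theorem 3.1). Unconditionally, the same quantity suffices for all $m$-term polynomials (Theorem 3.5).
- **A sharp inequality for general $L^p$ functions.** For every probability measure, a network achieves the best trigonometric error with about $WK^2H^2$ terms. Under the same hypothesis, the resulting exponent cannot be improved (Theorem 4.1).

| Result | Type | Condition | Width at small $K,H$ | Neurons |
|---|---|---|---|---|
| Term by term, as in [1] | sufficient | $W\gtrsim m$ | $m$ | $m$ |
| VC dimension [10] | necessary | $W^2K^2H^3\gtrsim m$ | $m^{1/2}$ | $m^{1/3}$ |
| Theorem 3.1 (conditional) | necessary | $WK^2H^2\gtrsim m$ | $m$ | $m^{1/2}$ |
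| Theorem 3.5 | sufficient | $WK^2H^2\gtrsim m$ | $m$ | $m^{1/2}$ |

*Table 1. Approximation of $m$-term polynomials of bounded degree in $m^\delta$ variables. Factors $m^{\mathcal O(\delta)}$ are omitted, and $\delta>0$ is arbitrarily small.*

Several ingredients come from elsewhere. Vardi, Reichman, Pitassi and Shamir [13] connect lower bounds for networks with circuit complexity, and Alman and Yu [21] use SETH to limit fast substitutes for transformers. Williams [17] obtains satisfiability algorithms by evaluating threshold circuits with rectangular matrix multiplication. The encoding of formulas by hypercliques and low-degree polynomials follows [18, 19]. A worst-case to average-case reduction for counting cliques appears in [20]. Our construction uses Chinese remainder packing, familiar from homomorphic encryption [22], together with bit extraction [3, 10] and the median device of [4].

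## 2. Notation and Definition

We use the following notation.

- $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$, and $\log$ has base $2$.
- $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$.
- The sawtooth functions on $[0,1]$ are $g_1(u)=2\sigma(u)-4\sigma(u-\frac12)$ and $g_{h+1}=g_1\circ g_h$. By induction,
$$g_h(u)=2\operatorname{dist}(2^{h-1}u,\mathbb Z).\tag{1}$$
- Boolean circuits have fan-in two, and their size is the number of gates.

**Definition 2.1 (3D networks [1, 2]).** A network in $\mathcal N_{W,K,H}(B)$, where $B\ge2$, has at most $K$ hidden layers. Each layer has at most $H$ floors of at most $W$ neurons. A neuron applies $\sigma$ to an affine function of the whole previous layer and of all lower floors of its own layer. The output is an affine function of the last layer. All weights and biases are real numbers in $[-B,B]$. Throughout,
$$Q=WK^2H^2 .$$

Regarding consecutive layers as floors gives
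$$\mathcal N_{W,KH,1}(B)\subseteq\mathcal N_{W,K,H}(B).\tag{2}$$
Also, every feedforward network with $U$ neurons and weights in $[-B,B]$ lies in $\mathcal N_{1,1,U}(B)$, however it is wired.

**Definition 2.2 (Non-uniform SETH).** This is the following hypothesis. For every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $v$ variables has no Boolean circuits of size $\mathcal O(2^{(1-\varepsilon)v})$.

It is the circuit version of the hypothesis originating in [14], and it is used, for example, in [15]. A formula is given by the indicator vector of its clauses.

**Definition 2.3 (Clique polynomials).** Fix $k\le s$, and let $\mathcal S$ be the family of $k$-element subsets of $[s]$. Take one variable $x_{S,a}$ for each $S\in\mathcal S$ and $a\in[n]^S$, and put
$$F_n(\boldsymbol x)=\sum_{a\in[n]^s}\ \prod_{S\in\mathcal S}x_{S,a|_S}.$$
This multilinear polynomial has degree $D=\binom sk$, with $m=n^s$ distinct monomials in $d=Dn^k$ variables. We also write $e=(S,a)$ for the index of a variable. A vector $G\in\{0,1\}^d$ describes an $s$-partite hypergraph, and $F_n(G)$ counts its cliques. Set $\mathrm{Cl}_n(G)=1$ if $F_n(G)>0$, and $\mathrm{Cl}_n(G)=0$ otherwise.

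**Definition 2.4 (Batch cost).** For a Boolean map $g$, let $\operatorname{cost}_M(g)$ be the least size of a circuit that evaluates $g$ on $M$ independent inputs, divided by $M$.

If $g$ is computed with $t$ gates and one call to each of $g^{(1)},\dots,g^{(J)}$, then
$$\operatorname{cost}_M(g)\le t+\sum_j\operatorname{cost}_M(g^{(j)}).\tag{3}$$

**Definition 2.5 (Approximation errors).** Let $\mu$ be a probability measure on $[-1,1]^d$. Let $e_{m,N}(f)_p$ be the distance in $L^p(\mu)$ from $f$ to the sums
$$\sum_{j=1}^m a_j\cos(\pi\boldsymbol k_j\cdot\boldsymbol x+\vartheta_j),\qquad \boldsymbol k_j\in\mathbb Z^d,\quad |a_j|,\ \|\boldsymbol k_j\|_\infty\le2^N .$$
Let $\mathcal E_q(f)_p$ be the distance from $f$ to the union of all classes $\mathcal N_{W,K,H}(B)$ with $Q\log B\le q$.

## 3. Approximation of Analytic Functions

Section 3.1 proves the lower bound, which already holds for polynomials of bounded degree. Section 3.2 shows that it is attained.

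### 3.1. A Lower Bound on the Cube and in Gaussian Space

**Theorem 3.1 (Main Result 1).** *Assume non-uniform SETH, and let $0<\delta<1$. There are $k\le s$ and $c>0$ such that, for infinitely many $n$, we have $d\le m^\delta$ and the following holds. Let $\mu$ be $\gamma_d$ or the uniform probability measure on $[-1,1]^d$. If $\Phi\in\mathcal N_{W,K,H}(B)$ satisfies*
$$\mu\{|F_n-\Phi|>c\}\le c,\tag{4}$$
*then*
$$WK^2H^2\log B\ \ge\ m^{1-\delta}.\tag{5}$$

By Markov's inequality, (4) follows from an $L^p$ error of at most $c^{1+1/p}$, for any $0<p\le\infty$. It also follows from a weak-$L^1$ error of at most $c^2$.

Suppose that $\log B=m^{o(1)}$. Then polylogarithmic depth and height force width $m^{1-\delta-o(1)}$, and every wiring needs $m^{(1-\delta)/2-o(1)}$ neurons. The positions of the terms matter here. If the $m$ monomials are all the products of two lists of $\sqrt m$ monomials, the polynomial is a bilinear form in these lists. One dense linear map then evaluates it with width about $\sqrt m$. The theorem excludes every comparable saving for $F_n$.

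Lemma 3.2 shows that networks have small batch cost. Lemma 3.3 shows that clique detection does not. Lemma 3.4 turns approximation in measure into clique detection on every input.

We use two published facts.

- (Lotti and Romani [16].) For every $\eta>0$ there are integers $r\ge1$ and $q_0\ge2$, and a bilinear algorithm over $\mathbb Q$, that multiplies a $q_0\times q_0$ matrix by a $q_0\times q_0^r$ matrix with at most $q_0^{r+1+\eta}$ multiplications. In the usual notation, $\omega(1,1,r)-r\to1$ as $r\to\infty$.
- (Schönhage and Strassen [23], with Newton iteration for division.) Arithmetic on $\ell$-bit integers has circuits of size $\ell(\log\ell)^{\mathcal O(1)}$.

**Lemma 3.2.** *For every $\eta>0$ there is an integer $C=C(\eta)$ such that the following holds for all large $m$. Let $\Phi\in\mathcal N_{W,K,H}(B)$ have $d'\le d$ inputs. Let $\mathcal A:\mathbb R^d\to\mathbb R^{d'}$ be affine with coefficients in $[-B,B]$, and suppose that $dQ\log B\le m$. Then there is a map $g$ from $\{0,1\}^d$ to binary fixed-point numbers with*
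$$|g(\boldsymbol y)-\Phi(\mathcal A\boldsymbol y)|\le1/B ,$$
*such that both $\operatorname{cost}_{m^C}(g)$ and the output length of $g$ are at most $m^\eta dQ\log B$.*

*Proof.* List the constant $1$, the input bits, the coordinates of $\mathcal A\boldsymbol y$, the neurons and the output in the order of computation. This gives $V\le2d+WKH+2$ nodes. Each computed node has the form
$$z_i=\sigma_i\Big(\sum_{j<i}w_{ij}z_j\Big),\qquad\sigma_i\in\{\sigma,\mathrm{id}\},\quad|w_{ij}|\le B .$$
The nodes lie on levels $0,\dots,L$, where $L=KH+2$, and each depends only on lower levels.

We first fix the precision. Put $\Gamma=2VB$. Round all weights toward zero to multiples of $2^{-\tau}$. Compute each sum exactly, and round the value of each node in the same way. Both true and rounded values on level $l$ are at most $\Gamma^l$ in modulus. The largest error $\Delta_l$ up to level $l$ satisfies $\Delta_0=0$ and
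$$\Delta_l\le VB\Delta_{l-1}+2^{-\tau}(V\Gamma^{l-1}+1).$$
Since $V+1\le VB$, induction gives $\Delta_l\le2^{-\tau}\Gamma^l$. Take $\tau=\lceil(L+1)\log\Gamma\rceil$, and let $g$ be the rounded output. Its error is at most $1/B$. All numbers have $\ell=\mathcal O(L\log\Gamma)$ bits, and
$$V\ell=\mathcal O(dQ\log B\log m).\tag{6}$$

Next take the algorithm of [16] with $\eta/2$ in place of $\eta$. After clearing denominators, it computes a fixed integer multiple of the matrix product. For $u=q_0^t$, recursion multiplies a $u\times u$ matrix by a $u\times u^r$ matrix with $\mathcal O((t+1)u^{r+1+\eta/2})$ integer operations, including the final exact divisions. The integers have $\mathcal O(\ell+t)$ bits. For $M\ge u^r$ and $u=\mathcal O(m)$, we split $M$ columns into groups of $u^r$. A product of a $u\times u$ matrix and a $u\times M$ matrix then costs
$$Mu^{1+\eta/2}\,\ell\,(\log m)^{\mathcal O(1)}\tag{7}$$
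gates.

Finally, pad $V$ to a power of $q_0$, and put $C=r+1$ and $M=m^C$. Since $V=\mathcal O(m)$, we have $M\ge V^r$ for large $m$. Keep a partial sum for every node and each of the $M$ inputs. To evaluate a block of nodes, split it into $q_0$ consecutive sub-blocks and evaluate these recursively in order. When a sub-block is finished, add its contribution to each later sub-block by a matrix product. At a single node, apply $\sigma_i$ and round.

For each block size $u$ there are $\mathcal O(V/u)$ such products. By (7), the circuit has at most $MV^{1+\eta/2}\ell(\log m)^{\mathcal O(1)}$ gates. The claim now follows from (6). ∎

**Lemma 3.3.** *Assume non-uniform SETH. For every $0<\eta\le\frac12$ and every integer $C\ge1$ there are $k\le s$ such that, for infinitely many $n$, we have $d\le m^\eta$ and the following holds. Every Boolean function $g$ that agrees with $\mathrm{Cl}_n$ on*
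$$\mathcal G_n=\{G\in\{0,1\}^d:F_n(G)\le m^\eta\}$$
*has $\operatorname{cost}_{m^C}(g)>m^{1-\eta}$.*

*Proof.* Take $k$ from the hypothesis for $\varepsilon=\eta/(2C+2)$, and take $s\ge2k/\eta$. Then $d\le m^\eta$ for large $n$. Suppose that for every large $n$ some such $g$ has cost at most $m^{1-\eta}$.

Consider a $k$-CNF formula in $v$ variables. After adding boundedly many variables, we may assume that $v=(C+1)st$ for an integer $t$. Put $n=2^t$, so that $2^v=m^{C+1}$. Divide the first $st$ variables into $s$ groups of size $t$, and identify the assignments of each group with $[n]$.

For each of the $m^C$ assignments $u$ of the remaining variables, define $G^u$ as follows. Set $G^u_{S,a}=1$ exactly when $(a,u)$ satisfies every clause that meets no group outside $S$. Every clause meets at most $k$ groups. Hence $F_n(G^u)$ is the number of satisfying assignments that extend $u$. All the $G^u$ are computed with $m^Cd\,v^{\mathcal O(1)}$ gates. If the formula has at most $m^\eta$ solutions, it is satisfiable exactly when $g(G^u)=1$ for some $u$.

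A random list of $\lceil v^{k+1}2^vm^{-\eta}\rceil$ assignments misses a given set of more than $m^\eta$ solutions with probability at most $\exp(-v^{k+1})$. There are only $2^{\mathcal O(v^k)}$ formulas. So, for large $v$, one fixed list contains a solution of every formula with more than $m^\eta$ solutions.

Accept if some $g(G^u)$ equals $1$ or some assignment on the list is satisfying. This decides satisfiability with
$$2^vm^{-\eta}v^{\mathcal O(1)}=2^{(1-2\varepsilon)v}v^{\mathcal O(1)}$$
gates, contrary to the choice of $k$. ∎

The next lemma is slightly more general than Theorem 3.1, because Section 4 also needs it.

**Lemma 3.4.** *Assume non-uniform SETH, and let $0<\delta<1$. There are $k\le s$ such that, with $c=8^{-D-1}$ and for infinitely many $n$, we have $d\le m^\delta$ and the following holds. Let $\nu$ be a probability measure on $\mathbb R$, let $\iota:\mathbb R\to\mathbb R$ preserve $\nu$, and let $\phi$ be measurable. Suppose that*
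$$\phi\circ\iota=-\phi\quad\nu\text{-a.e.},\qquad\nu\{|\phi|\ge\tfrac12\}\ge\tfrac12,\qquad\nu\{|x|>m^2\}\le m^{-2}.$$
*If $\Phi\in\mathcal N_{W,K,H}(B)$ satisfies*
$$\nu^{\otimes d}\big\{\boldsymbol x:|F_n(\phi(x_1),\dots,\phi(x_d))-\Phi(\boldsymbol x)|>c\big\}\le c,$$
*then (5) holds.*

*Proof.* Put $\eta=\delta/6$ and $C=C(\eta)$. Take $k$, $s$ and a large $n$ from Lemma 3.3. Suppose that $Q\log B<m^{1-6\eta}$.

Let $\boldsymbol\xi$ have law $\nu^{\otimes d}$. For $G\in\{0,1\}^d$ and $\epsilon\in\{0,1\}^{\mathcal S}$, define $\boldsymbol x^\epsilon$ by
$$x^\epsilon_e=\xi_e+\epsilon_S(1-G_e)\big(\iota(\xi_e)-\xi_e\big),\qquad e=(S,a).\tag{8}$$
For fixed $G$ and $\epsilon$, this point also has law $\nu^{\otimes d}$. The average of $\phi(x_e^\epsilon)$ over $\epsilon_S$ is $G_e\phi(\xi_e)$. Each monomial of $F_n$ has exactly one variable for each $S$. Therefore
$$2^{-D}\sum_\epsilon F_n\big(\phi(\boldsymbol x^\epsilon)\big)=F_n\big((G_e\phi(\xi_e))_e\big)=:P_G .$$

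If $G$ has no clique, then $P_G=0$. If it has one, we claim that
$$\Pr\{|P_G|\ge2^{-D}\}\ge4^{-D}.\tag{9}$$
The variables $\zeta_e=\phi(\xi_e)$ are independent and symmetric. We prove (9) by induction on $D$ for every multilinear polynomial $P$ of degree $D$ in which some monomial of degree $D$ has coefficient $1$. The case $D=0$ is clear. Otherwise take a variable $\zeta_e$ of that monomial and write $P=\zeta_eP_1+P_2$, where $P_1$ and $P_2$ do not involve $\zeta_e$. Given $|\zeta_e|$ and all other variables, we have $|P|\ge|\zeta_eP_1|$ with probability at least $\frac12$. Moreover, $|\zeta_e|\ge\frac12$ with probability at least $\frac12$, independently of $P_1$. The induction hypothesis for $P_1$ gives (9).

Now put $A(G,\boldsymbol\xi)=2^{-D}\sum_\epsilon\Phi(\boldsymbol x^\epsilon)$. By a union bound, $|A-P_G|\le c$ outside an event of probability $2^Dc=4^{-D}/8$. Hence
$$\begin{aligned}\mathrm{Cl}_n(G)=0&\ \Longrightarrow\ \Pr\{|A|>\tfrac14 2^{-D}\}\le\tfrac184^{-D},\\ \mathrm{Cl}_n(G)=1&\ \Longrightarrow\ \Pr\{|A|\ge\tfrac34 2^{-D}\}\ge\tfrac784^{-D}.\end{aligned}$$

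Draw $J=16^{D+1}d$ independent copies $\boldsymbol\xi^1,\dots,\boldsymbol\xi^J$. For a fixed $G$, Hoeffding's inequality puts the empirical frequency of the relevant event on the correct side of $4^{-D}/2$, except with probability $\exp(-4d)$. All the numbers $\xi^j_e$ and $\iota(\xi^j_e)$ have modulus at most $m^2$, except with probability $2Jd/m^2=o(1)$. We can thus fix the samples so that both properties hold for all $2^d$ choices of $G$.

For fixed $\boldsymbol\xi^j$ and $\epsilon$, the point (8) is an affine function of $G$. Apply Lemma 3.2 to each of these $2^DJ$ maps, with $2m^2B$ in place of $B$. This gives approximations to all $A(G,\boldsymbol\xi^j)$ with error below $2^{-D}/4$. Then $\mathrm{Cl}_n(G)=1$ exactly when more than $4^{-D}J/2$ of the approximations exceed $2^{-D}/2$ in modulus. By (3),
$$\operatorname{cost}_{m^C}(\mathrm{Cl}_n)=\mathcal O(d^2m^\eta Q\log B\log m)=\mathcal O(m^{1-3\eta}\log m).$$
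This contradicts Lemma 3.3 for large $n$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.4 with $\phi(x)=x$ and $\iota(x)=-x$. Its conditions hold for the uniform measure on $[-1,1]$ and for $\gamma_1$. ∎

### 3.2. A Matching Construction

**Theorem 3.5 (Main Result 2).** *There are absolute constants $C_0$ and $B_0$ with the following property. Let $f=\sum_{j=1}^ma_j\psi_j$ with $|a_j|\le2^N$. Suppose that each $\psi_j$ is a monomial of total degree at most $N$, or a function $\cos(\pi\boldsymbol k\cdot\boldsymbol x+\vartheta)$ with $\|\boldsymbol k\|_\infty\le2^N$. Put*
$$\lambda=\big\lceil(d+N+\log 2m)^{C_0}\big\rceil.\tag{10}$$
*Whenever $WK^2H^2\ge m$, there is a network $\Phi\in\mathcal N_{\lambda W,\lambda KH,1}(B_0)$ with*
$$\sup_{[-1,1]^d}|f-\Phi|\le2^{-N}.$$
*By (2), it also lies in $\mathcal N_{\lambda W,\lambda K,H}(B_0)$ and in $\mathcal N_{\lambda W,K,\lambda H}(B_0)$.*

For the polynomials of Theorem 3.1 and $N=\mathcal O(\log m)$, we have $\lambda=m^{\mathcal O(\delta)}$. The two theorems therefore match, up to $m^{\mathcal O(\delta)}$, for every shape with $W\ge\lambda$ and $KH\ge\lambda$. They also match in $L^2(\gamma_d)$: clip each coordinate to $[-m,m]$ and use the homogeneity of $F_n$. In particular, the many additional links of a dense 3D network give no polynomial advantage over a classical network of depth $KH$.

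The main step evaluates $L^2$ products in depth nearly linear in $L$. Each multiplication acts on $L$ products at once, and a single sawtooth recovers their sum.

**Lemma 3.6.** *Let $l_{ijt}$, for $i,j\in[L]$ and $t\in[E]$, be complex affine forms on $\mathbb R^b$ whose coefficients have modulus at most $A$, where $A\ge1$. For $0<\varepsilon<1$, put $\Gamma=2A(b+1)$ and $\tau=\lceil\log(4EL^2\Gamma^E/\varepsilon)\rceil$. There is a network $\Phi$ of height $1$, width $\mathcal O(b)$, depth $\mathcal O(LE^2\tau)$ and weights $\mathcal O(1)$ such that*
$$\Big|\Phi(\boldsymbol y)-\operatorname{Re}\sum_{i,j}\prod_tl_{ijt}(\boldsymbol y)\Big|\le\varepsilon\qquad\text{for all }\boldsymbol y\in\{0,1\}^b .$$
*All implied constants are absolute.*

*Proof.* Round the coefficients of $2^\tau l_{ijt}$ to the nearest Gaussian integers, obtaining forms $\tilde l_{ijt}$. On $\{0,1\}^b$, both $l_{ijt}$ and $2^{-\tau}\tilde l_{ijt}$ have modulus at most $\Gamma$, and they differ by at most $2^{-\tau}\Gamma$. Define the integers
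$$S_j(\boldsymbol y)=\operatorname{Re}\sum_i\prod_t\tilde l_{ijt}(\boldsymbol y).$$
Then $2^{-\tau E}\sum_jS_j$ is within $L^2E\Gamma^E2^{-\tau}\le\varepsilon/4$ of the target, and
$$\sum_j|S_j|\le Z:=L^2(2^\tau\Gamma)^E .$$

Choose distinct primes $q_1,\dots,q_L\ge16Z^2/\varepsilon$ with $\log q_j=\mathcal O(E\tau)$. They exist because the $n$-th prime is at most $n^2$ for $n\ge2$. Put
$$r_j=\Big\lfloor\frac{q_j}{8Z}\Big\rfloor,\qquad\theta=\sum_j\frac{r_j}{q_j}\in[0,1],\qquad\beta(\boldsymbol y)=\sum_j\frac{r_j}{q_j}S_j(\boldsymbol y).$$
Then $|\beta|\le\frac18$ and $|8Z\beta-\sum_jS_j|\le\varepsilon/2$. It therefore suffices to compute $8L^2\Gamma^E\beta$ exactly.

Let $P=q_1\cdots q_L$. Apply the Chinese remainder theorem to the real and imaginary parts of the coefficients. This gives affine forms $\Lambda_{it}$, with these parts in $\{0,\dots,P-1\}$, such that $\Lambda_{it}\equiv\tilde l_{ijt}\pmod{q_j}$ for every $j$. The integer
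$$X(\boldsymbol y)=\operatorname{Re}\sum_i\prod_t\Lambda_{it}(\boldsymbol y)$$
is congruent to $S_j$ modulo $q_j$ for every $j$. Hence
$$\theta X\equiv\beta\pmod1.\tag{11}$$

Put $R=2(b+1)P$. The moduli of the coefficients of $\Lambda_{it}/R$ sum to at most $1$. For $y\in\{0,1\}$ and $z\in[-1,1]$ we have
$$yz=\sigma(z+2y-1)-y .$$
Thus one layer of width $\mathcal O(b)$, with bounded weights, multiplies a complex number of modulus at most $1$ by $\Lambda_{it}(\boldsymbol y)/R$ exactly. We form the $L$ products one after another, carrying $\boldsymbol y$ and a running sum. After $\mathcal O(LE)$ layers we have $X/(LR^E)\in[-1,1]$.

Let $h=\lceil\log(LR^E)\rceil+3=\mathcal O(LE^2\tau)$. The number
$$u=\tfrac12+2^{1-h}\big(\theta X+\tfrac14\big)$$
lies in $[0,1]$ and is an affine function of $X/(LR^E)$ with bounded coefficients. By (1) and (11), $g_h(u)=2\beta+\frac12$. The sawtooth takes $h$ layers of width $2$. The final multiplication by $8L^2\Gamma^E$ takes $\mathcal O(\tau)$ layers with bounded weights. ∎

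*Proof of Theorem 3.5.* Put $L=\min\{KH,m\}$ and replace $W$ by $\min\{W,m\}$. We still have $WL^2\ge m$. Below, "polynomial" means bounded by a fixed power of $d+N+\log2m$.

The logarithm of the Lipschitz constant of $f$ on $[-2,2]^d$ is polynomial. So there is a polynomial integer $\rho\ge2$ such that $f$ changes by at most $2^{-N-1}$ when each coordinate moves by at most $2^{2-\rho}$. Put $\kappa=2^{-\rho}/(2d+1)$. For each shift $i\in\{0,\dots,2d\}$ and each coordinate $x$, compute
$$v_1=\frac{x+2}4+i\kappa,\qquad y_r=\min\Big\{1,\sigma\Big(1+\frac{v_r-1/2}\kappa\Big)\Big\},\qquad v_{r+1}=2v_r-y_r\qquad(r\in[\rho]).$$
The factor $1/\kappa$ is spread over $\mathcal O(\log(1/\kappa))$ layers, which keeps the weights bounded.

The $y_r$ are the first $\rho$ binary digits of $v_1\in[0,1)$, unless $v_1\in(a-\kappa,a)$ for some $a\in2^{-\rho}\mathbb Z$. For each coordinate this happens for at most one shift. Hence at least $d+1$ shifts give correct digits in all coordinates. For such a shift, the formula
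$$\hat x=4\Big(\sum_r2^{-r}y_r-i\kappa\Big)-2$$
defines a point $\hat{\boldsymbol x}\in[-2,2]^d$ with $|f(\boldsymbol x)-f(\hat{\boldsymbol x})|\le2^{-N-1}$. This point is an affine function of the $b=d\rho$ digits.

Each term $a_j\psi_j(\hat{\boldsymbol x})$ is the real part of a product of at most $N+b+1$ affine forms in the digits, with coefficients of modulus at most $2^N+3$. For monomials this is immediate. For cosines, use
$$e^{\mathrm i(\vartheta_0+\sum_r\vartheta_ry_r)}=e^{\mathrm i\vartheta_0}\prod_r\big(1+(e^{\mathrm i\vartheta_r}-1)y_r\big).$$

Split the terms into $W$ groups of at most $L^2$ terms. Apply Lemma 3.6 to the groups in parallel, with $\varepsilon=2^{-N-1}/W$, and add the results. Do this for all $2d+1$ shifts. At least $d+1$ of the resulting values are within $2^{-N}$ of $f(\boldsymbol x)$, so their median is as well. A sorting network of maxima and minima computes the median with width and depth $\mathcal O(d)$. The total width is $W$ times a polynomial, and the total depth is $L$ times a polynomial. ∎

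## 4. Approximation of $L^p$ Functions

We now pass from polynomials to individual functions, without any smoothness assumption.

**Theorem 4.1 (Main Result 3).**

*(i) Let $\mu$ be a probability measure on $[-1,1]^d$, let $1\le p\le\infty$, and let $f\in L^p(\mu)$. For all $W,K,H,N\in\mathbb N^+$ there is a network $\Phi\in\mathcal N_{\lambda W,\lambda K,H}(B_0)$ with*
$$\|f-\Phi\|_{L^p(\mu)}\le e_{WK^2H^2,\,N}(f)_p+2^{-N},$$
*where $\lambda$ is given by (10) with $m=WK^2H^2$.*

*For (ii) and (iii), assume non-uniform SETH and let $\alpha>0$ and $0<\delta<1$.*

*(ii) There are a probability measure $\mu$ on $[-1,1]$ and a function $f\in L^\infty(\mu)$ such that*
$$e_{m,\lceil m^\delta\rceil}(f)_\infty=\mathcal O(m^{-\alpha}),\qquad\mathcal E_q(f)_1\ge q^{-\alpha-\delta}\ \text{ for arbitrarily large }q .$$

*(iii) For the uniform measure on $[-1,1]$, there is a function $f\in L^2$ such that*
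$$e_{m,\lceil m^\delta\rceil}(f)_2=\mathcal O(m^{-\alpha}),\qquad\mathcal E_q(f)_1\ge q^{-\alpha-1/2-\delta}\ \text{ for arbitrarily large }q .$$

By (i), the $m$-term rate in (ii) gives the network rate $(WK^2H^2)^{-\alpha/(1+\mathcal O(\delta))}$. By (ii), this exponent is optimal as $\delta\to0$, for every $\alpha$ and every $p$, already in one variable. The VC dimension would leave room for $(W^2K^2H^3)^{-\alpha}$. For the uniform measure, (iii) determines the exponent up to an additive $\frac12$.

The proofs of (ii) and (iii) store the $d$ arguments of $F_n$ in the digits of one real number. For (ii), Lemma 4.2 supplies the measure. Number the variables of $F_n$ by $e\in[d]$. For an even integer $R\ge2$, put
$$x_G=\frac12\sum_{e=1}^dG_eR^{-e}\in[0,1/R].$$

**Lemma 4.2.** *Assume non-uniform SETH. Let $0<\eta\le\frac1{12}$, and take $k$, $s$ and a sufficiently large $n$ from Lemma 3.3 with $C=C(\eta)$. For every even $R\ge2$ there is a probability measure $\mu_n$ on $\mathcal G_n$ such that every univariate $\Phi\in\mathcal N_{W,K,H}(B)$ with $Q\log B\le m^{1-5\eta}$ satisfies*
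$$\mu_n\big\{G:|\Phi(x_G)-F_n(G)|>\tfrac13\big\}\ge\tfrac13 .$$

*Proof.* Suppose not. Only finitely many subsets of $\mathcal G_n$ occur as error sets. The minimax theorem therefore gives a distribution on such networks under which every $G\in\mathcal G_n$ lies in the error set with probability at most $\frac13$. By Hoeffding's inequality and a union bound, there are $\mathcal O(d)$ networks such that, for every $G\in\mathcal G_n$, a strict majority are within $\frac13$ of $F_n(G)$.

The map $G\mapsto x_G$ is affine. Evaluate each network by Lemma 3.2, with $8B$ in place of $B$. Compare each value with $\frac12$ and take the majority. The resulting function agrees with $\mathrm{Cl}_n$ on $\mathcal G_n$. Its batch cost is $\mathcal O(d^2m^{1-4\eta})=\mathcal O(m^{1-2\eta})$, which contradicts Lemma 3.3. ∎

*Proof of Theorem 4.1.* For (i), the distance $e_{m,N}(f)_p$ is attained, by compactness. Apply Theorem 3.5 to a minimizer.

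For (ii), choose $0<\eta<\min\{\delta,\frac1{12}\}$ with $(\alpha+2\eta)/(1-6\eta)\le\alpha+\delta$. Take values $n_1<n_2<\cdots$ from Lemma 4.2, each sufficiently large in terms of the previous ones. Let $m_j$ and $d_j$ be the corresponding numbers of terms and variables. Let $R_j$ be the least power of two with $R_j\ge m_j^{\alpha+2}$. Put $a_j=m_j^{-\alpha-\eta}$ and
$$T_j(x)=F_{n_j}\Big(\big(\sin^2(\pi R_j^ex)\big)_{e\in[d_j]}\Big),\qquad X_j=\{x_G:G\in\mathcal G_{n_j}\},$$
where $x_G$ is formed with $R=R_j$. Then $T_j\ge0$. It is a sum of at most $3^Dm_j$ cosines, with coefficients at most $1$ in modulus and frequencies at most $2DR_j^{d_j}$.

On $X_j$ we have three estimates.

- Since $R_j^ex_G\in\mathbb Z+G_e/2+[0,1/R_j]$, we have $|T_j(x_G)-F_{n_j}(G)|\le\pi Dm_j/R_j\le\frac1{12}$.
- For $i>j$, the number $R_i$ is a multiple of $2R_j^{d_j}$. Hence $T_i=0$.
- For $i<j$, we have $T_i\le\pi m_iR_i^{d_i}/R_j$. Since $a_jR_j\ge m_j$, a large choice of $n_j$ gives $\sum_{i<j}T_i\le a_j/12$.

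Transport $\mu_{n_j}$ to $X_j$, and set
$$\mu=\sum_j2^{-j}\mu_{n_j},\qquad f=\sum_ja_jT_j .$$
The three estimates give $0\le a_jT_j\le2m_j^{-\alpha}$ on $\bigcup_iX_i$. If $2\cdot3^Dm_j\le m<2\cdot3^Dm_{j+1}$, the first $j$ blocks have at most $m$ terms. They approximate $f$ in $L^\infty(\mu)$ within $4m_{j+1}^{-\alpha}=\mathcal O(m^{-\alpha})$. The logarithms of their frequencies are $\mathcal O(d_j\log m_j)$, which is at most $m^\delta$ for large $j$. This proves the first claim of (ii).

Now let $Q\log B\le q_j:=m_j^{1-6\eta}$. The network $\Phi/a_j$ has weights at most $B/a_j$, so Lemma 4.2 applies to it. On $X_j$ we have $|f(x_G)/a_j-F_{n_j}(G)|\le\frac16$. Hence $|f-\Phi|\ge a_j/6$ on a set of $\mu$-measure at least $2^{-j}/3$. It follows that
$$\|f-\Phi\|_{L^1(\mu)}\ge\frac{2^{-j}a_j}{18}\ge m_j^{-\alpha-2\eta}\ge q_j^{-\alpha-\delta}.$$

For (iii), choose $0<\eta<\min\{\delta,\frac13\}$ with $(\alpha+\frac12)/(1-3\eta)<\alpha+\frac12+\delta$. Take a rapidly increasing sequence $n_j$ from Lemma 3.4, applied with $\eta$ in place of $\delta$. Let $R_j$ be an even integer in $[m_j^2/2,m_j^2]$. Put $a_j=m_j^{-\alpha-1/2}$ and
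$$T_j(x)=F_{n_j}\Big(\big(\cos(2\pi R_j^{e-1}x)\big)_{e\in[d_j]}\Big),\qquad f=\sum_ja_jT_j .$$

Write a uniform point of $[0,1]$ as $x=\sum_eu_eR_j^{-e}+R_j^{-d_j}w$. Here the $u_e$ are independent uniform digits and $w$ is uniform on $[0,1]$. With $\phi(u)=\cos(2\pi u/R_j)$, we have
$$|T_j(x)-F_{n_j}(\phi(u_1),\dots,\phi(u_{d_j}))|\le2\pi Dm_j/R_j=\mathcal O(1/m_j).\tag{12}$$
Distinct multilinear monomials in the $\phi(u_e)$ are orthogonal, so $\|T_j\|_2\le2\sqrt{m_j}$. Truncating the series as in (ii) gives $e_{m,\lceil m^\delta\rceil}(f)_2=\mathcal O(m^{-\alpha})$.

Rapid growth of $n_j$ ensures two further properties. First, $\|\sum_{i>j}a_iT_i\|_2\le a_j/m_j$. Second, by Theorem 3.5, the sum $\sum_{i<j}a_iT_i$ is uniformly within $a_j/m_j$ of a network $\Phi_j$ of height $1$, with bounded weights and with width and depth $(\log m_j)^{\mathcal O(1)}$.

Suppose that $Q\log B\le q_j:=m_j^{1-3\eta}$ and $\|f-\Phi\|_1\le c^2a_j/4$. Then $\Psi=(\Phi-\Phi_j)/a_j$ is within $c^2/2+o(1)$ of $T_j$ in $L^1[0,1]$. By (12) and Fubini's theorem, we can fix $w$ so that the network
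$$\boldsymbol u\longmapsto\Psi\Big(\sum_eu_eR_j^{-e}+R_j^{-d_j}w\Big)$$
approximates $F_{n_j}(\phi(\boldsymbol u))$ with mean error at most $c^2$. For this network, the quantity $Q\log B$ is at most $q_j(\log m_j)^{\mathcal O(1)}<m_j^{1-\eta}$. This contradicts Lemma 3.4, with $\nu$ uniform on the digits and $\iota(u)=u+R_j/2\bmod R_j$. Therefore
$$\mathcal E_{q_j}(f)_1\ge c^2a_j/4\ge q_j^{-\alpha-1/2-\delta}$$
for large $j$. ∎

**Remark.** The lower bounds are conditional, and removing the hypothesis would require a breakthrough in circuit complexity. A Boolean circuit of size $t$ and polylogarithmic depth that evaluates $F_n$ on $\mathcal O(\log m)$-bit arguments becomes, after digit extraction, a network with $Q\le t\,m^{\mathcal O(\delta)}$. An unconditional Theorem 3.1 would thus give arbitrarily large polynomial lower bounds for such circuits on explicit functions.

Two further points are not settled here. We do not know whether the factor $\log B$ can be removed from (5). We also do not know whether the additive $\frac12$ can be removed from Theorem 4.1(iii), which would call for hardness at constant relative $L^2$ error.

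## 5. Conclusion

Under non-uniform SETH, and for weights of subexponential magnitude, a ReLU network can carry $WK^2H^2$ arbitrary polynomial terms, up to an arbitrarily small power. The same quantity governs the passage from best $m$-term trigonometric approximation to network approximation of general $L^p$ functions. It is smaller than the VC bound by a factor of about $WH$. The limit comes from the cost of evaluating a network on many inputs, which depends on its neurons and its precision and hardly at all on its links. This gives a way to prove lower bounds where counting parameters cannot.

## References

[1] Z. Li, F. Fan, T. Zeng, Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks, arXiv:2603.11128.

[2] F.-L. Fan, Z.-Y. Li, H. Xiong, T. Zeng, On expressivity of height in neural networks, arXiv:2305.07037.

[3] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, COLT, 2018.

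[4] J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021).

[5] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693.

[6] Y. Lai, D. Sun, Y. Wang, Approximation of analytic functions by ReLU neural networks with adjustable depth and width, arXiv:2607.10589.

[7] C. Schwab, J. Zech, Deep learning in high dimension: neural network expression rates for analytic functions in $L^2(\mathbb R^d,\gamma_d)$, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[8] C. Schneider, M. Ullrich, J. Vybíral, Nonlocal techniques for the analysis of deep ReLU neural network approximations, arXiv:2504.04847.

[9] S. Ma, Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020.

[10] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019).

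[11] E. M. Achour, A. Foucault, S. Gerchinovitz, F. Malgouyres, A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks, NeurIPS, 2022.

[12] M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.

[13] G. Vardi, D. Reichman, T. Pitassi, O. Shamir, Size and depth separation in approximating benign functions with neural networks, COLT, 2021.

[14] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. Syst. Sci. 62 (2001).

[15] D. Aggarwal, H. Bennett, A. Golovnev, N. Stephens-Davidowitz, Fine-grained hardness of CVP(P): everything that we can prove (and nothing else), SODA, 2021.

[16] G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theoret. Comput. Sci. 23 (1983).

[17] R. Williams, New algorithms and lower bounds for circuits with linear threshold gates, STOC, 2014.

[18] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, SODA, 2018.

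[19] T. Belova, A. Golovnev, A. Kulikov, I. Mihajlin, D. Sharipov, Polynomial formulations as a barrier for reduction-based hardness proofs, SODA, 2023.

[20] E. Boix-Adserà, M. Brennan, G. Bresler, The average-case complexity of counting cliques in Erdős–Rényi hypergraphs, FOCS, 2019.

[21] J. Alman, H. Yu, Fundamental limitations on subquadratic alternatives to transformers, ICLR, 2025.

[22] J. H. Cheon, J.-S. Coron, J. Kim, M. S. Lee, T. Lepoint, M. Tibouchi, A. Yun, Batch fully homomorphic encryption over the integers, EUROCRYPT, 2013.

[23] A. Schönhage, V. Strassen, Schnelle Multiplikation großer Zahlen, Computing 7 (1971).
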